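# Exact stability threshold and basins of attraction of graded memories stored with a pseudo-inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm weights which make $\lfloor\alpha N\rfloor$ graded patterns, $0<\alpha<1$, fixed points of a network of $N$ neurons are $VR^\dagger$, where the voltages $V$ and the rates $R=g(V)$ are paired random matrices. We assume i.i.d. voltages with a positive density and all moments, a non-zero mean rate, and a non-affine $C^2$ activation $g$ with $g'>0$ and $g',g''$ bounded. We find the right edge of the Jacobian spectrum, and the outliers beyond it, at all patterns simultaneously. This yields an exact criterion for recall as $N\to\infty$: either every pattern attracts a whole ball of radius proportional to $\sqrt N$ at a uniform exponential rate, or none does. We also obtain the recall criterion for networks without self-couplings.

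## 1 Introduction

We consider a pair of rectangular random matrices, one of which is an entrywise non-linear function of the other. Their columns are the memories of the recurrent network
$$\dot{\mathbf v}=-\mathbf v+Wg(\mathbf v),\qquad \mathbf v\in\mathbb R^N.\tag{1}$$

**Definition 1 (Paired Pattern Matrices).** Fix $\alpha\in(0,1)$ and let $P=\lfloor\alpha N\rfloor$. Let $g\in C^2(\mathbb R)$ be non-affine, with $g'>0$ and $g',g''$ bounded. Let $v$ be a random variable with a positive density on $\mathbb R$, finite moments of all orders, and $\mathbb Eg(v)\ne0$. Paired Pattern Matrices are $V,R\in\mathbb R^{N\times P}$, where the $V_{i\mu}$ are i.i.d. copies of $v$ and $R_{i\mu}=g(V_{i\mu})$. The patterns are the columns $\mathbf v^\mu$ of $V$.

**Definition 2 (Minimum-Norm Weights).** The patterns are fixed points of Eq. 1 iff $WR=V$. The *pseudo-inverse weights* $W=VR^\dagger$ minimise the Frobenius norm under this constraint. The *zero-diagonal weights* minimise it under the additional constraints $W_{ii}=0$.

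**Definition 3 (Recall).** Pattern $\mu$ is *$K$-recalled* if every solution of Eq. 1 with $|\mathbf v(0)-\mathbf v^\mu|\le\sqrt N/K$ satisfies
$$|\mathbf v(t)-\mathbf v^\mu|\le Ke^{-t/K}\,|\mathbf v(0)-\mathbf v^\mu|\qquad\text{for all }t\ge0 .$$

Here $|\cdot|$ is the Euclidean norm. Recall with $K$ independent of $N$ is much stronger than linear stability, as it corrects errors of order one in an arbitrarily chosen small fraction of the neurons.

Definition 1 includes the log-normal rates and soft-rectified power laws of Cohen and Lengyel [1], for exponents up to one and any threshold. It excludes unbounded gains and hard rectification. We denote $r=g(v)$, $d=g'(v)$, $d_+=\sup g'$, and
$$y=\frac{r-\mathbb Er}{\sqrt{\operatorname{Var}r}},\quad x=\frac{v-\mathbb Ev}{\sqrt{\operatorname{Var}r}},\quad a=\mathbb E[xy],\quad s^2=\mathbb Ex^2-a^2,\quad k=\frac{\mathbb Ev}{\mathbb Er}.$$
Then $s>0$ because $g$ is not affine, and $a\ge1/d_+$ because $g$ is increasing and $d_+$-Lipschitz.

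The Jacobian at pattern $\mu$ is $-1+WD_\mu$, with $D_\mu=\operatorname{diag}g'(\mathbf v^\mu)$. Cohen [2] derived a disc as the spectral support of $XY^\dagger$ for paired Gaussian matrices, assuming a no-outlier conjecture, by a reduction to the non-Hermitian Wishart ensemble [3]. In [1] this disc is used as an approximation to the Jacobian spectrum, together with two guessed outliers, to predict that the patterns are either all stable or all unstable. As noted there, the approximation ignores both the non-Gaussian entries and the dependence created by $D_\mu$. Spectral boundaries for a deterministic matrix times a rotationally invariant one are derived in [4], but $W$ is neither rotationally invariant nor independent of $D_\mu$.

For binary patterns the pseudo-inverse weights are symmetric and admit an energy function [5, 6], as do the Hebbian weights for which error correction was proved at small load [7, 8]. Our weights are not symmetric. We determine the exact stability criterion, without the conjecture of [2], and show that it is also the criterion for recall.

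## 2 Results

Set $\gamma=0$ for the pseudo-inverse weights and $\gamma=-a\alpha/(1-\alpha)$ for the zero-diagonal weights, and let
$$W_\gamma=VR^\dagger+\gamma(1-RR^\dagger).\tag2$$
In the first case $W=W_\gamma$. In the second, $\|W-W_\gamma\|\to0$ (Lemma 3).

For $\operatorname{Re}\lambda>0$, we call $\zeta\in\mathbb C$ *admissible* if $|\zeta|d_+<|\lambda|$ and $p=(\zeta-\gamma)/(a-\gamma)$ satisfies
$$p\;\mathbb E\,\frac{\lambda-ad}{\lambda-\zeta d}=\alpha,\tag3$$
$$|p|^2\,\mathbb E\,\frac{|\lambda-ad|^2+s^2d^2}{|\lambda-\zeta d|^2}<\alpha.\tag4$$
A real $\lambda>0$ is *regular* if it has an admissible $\zeta\in(0,a)$. By Lemma 1, the regular values form an interval $(\lambda_B,\infty)$. Every $\lambda$ with $\operatorname{Re}\lambda>\lambda_B$ then has a unique admissible $\zeta(\lambda)$, which is analytic in $\lambda$. On this half-plane we define
$$F(\lambda)=\det\mathbb E\left[\frac1{\lambda-\zeta(\lambda)d}\begin{pmatrix}\lambda-kd&\lambda y-dx\\ y(\lambda-kd)&y(\lambda y-dx)\end{pmatrix}\right].\tag5$$

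**Theorem 1.** *For paired pattern matrices and either value of $\gamma$, the following hold almost surely.*

*(a) Let $\lambda_1>\lambda_B$, and suppose $F$ has no zero with real part $\lambda_1$. The eigenvalues of $W_\gamma D_\mu$ in $\{\operatorname{Re}\lambda\ge\lambda_1\}$ converge, with multiplicity and uniformly in $\mu$, to the finitely many zeros of $F$ there.*

*(b) For each $\varepsilon>0$ there is a constant $C$ such that, for large $N$ and all $\mu$, at least $N/C$ eigenvalues of $W_\gamma D_\mu$ lie within $\varepsilon$ of $\lambda_B$.*

Thus $\lambda_B$ is the right edge of the bulk. If $d$ is formally replaced by a constant, Eqs. 3–4 give $|\lambda-ad|^2>s^2d^2\alpha/(1-\alpha)$, the exterior of the disc in [2].

The load at which $\lambda_B$ crosses $1$ can be written explicitly. For $0\le\zeta<1/d_+$ denote
$$m_1(\zeta)=\mathbb E\frac{1-ad}{1-\zeta d},\qquad m_2(\zeta)=\mathbb E\frac{(1-ad)^2+s^2d^2}{(1-\zeta d)^2}.$$
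Let $\hat p=\zeta/a$ for the pseudo-inverse weights, and $\hat p=\zeta/(a-(a-\zeta)m_1)$ for the zero-diagonal weights. With $\sup\emptyset=0$, set
$$\mathcal Z=\{\zeta\in(0,1/d_+):\ \hat p\,m_2<m_1\},\qquad \alpha_B=\sup_{\zeta\in\mathcal Z}\hat p\,m_1.\tag6$$

**Theorem 2.** *We have $\lambda_B<1$ iff $\alpha<\alpha_B$, and $\lambda_B>1$ if $\alpha>\alpha_B$. The set $\mathcal Z$ is empty if $a\,\mathbb Ed\ge1$. Otherwise it is an interval $(0,\zeta_*)$ on which $\hat p\,m_1$ increases, and $0<\alpha_B<1$.*

In our notation, the bulk prediction in Eq. 11 of [1] is
$$\frac{\max\{0,m_1(0)\}^2}{m_2(0)+\operatorname{Var}(d)\,(\mathbb Ev)^2/\operatorname{Var}r}.$$
It is positive exactly when $\alpha_B$ is, but it is not the exact threshold. Shifting the neuronal threshold at fixed rates can send it to zero, while $\alpha_B$ is unchanged.

**Theorem 3.** *For paired pattern matrices and either choice of weights in Definition 2:*

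*(a) If $\alpha<\alpha_B$ and $F$ has no zero with $\operatorname{Re}\lambda\ge1$, there is a constant $K$ such that, almost surely for large $N$, all $P$ patterns are $K$-recalled.*

*(b) Otherwise, for every $K$, almost surely for large $N$, no pattern is $K$-recalled.*

*(c) For the pseudo-inverse weights, suppose that $\alpha>\alpha_B$, or that $\alpha<\alpha_B$ and $F$ has a zero with $\operatorname{Re}\lambda>1$. Then almost surely for large $N$ every pattern is linearly unstable. In the first case each has at least $N/C$ unstable directions.*

Parts (a) and (b) cover every load in $(0,1)$. For symmetric sigmoids the condition on $F$ can also be solved.

**Corollary 1.** *Suppose in addition that $g(v)=r_0+\varphi(v-v_0)$, with $\varphi$ odd and concave on $[0,\infty)$, and that $v-v_0$ is symmetric. Then case (a) of Theorem 3 holds iff*
$$\alpha<\alpha_S=\sup\Big\{\hat p\,m_1:\ \zeta\in\mathcal Z,\ \ \mathbb E\frac{1-kd}{1-\zeta d}>0\Big\}.$$
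*If $k\le a$ then $\alpha_S=\alpha_B$. If $v$ is Gaussian then $\alpha_B>0$.*

Unlike the approximate outliers of [1], the true ones move with the load. In Corollary 1, if $\alpha_B>0$ and $k$ is slightly below $1/\mathbb Ed$, then $0<\alpha_S<\alpha_B$.

**Conjecture 1.** *Theorem 3(c) also holds for the zero-diagonal weights.*

For these weights we prove the failure of recall, but not linear instability, which a small perturbation of a non-normal matrix need not preserve. The conjecture is not used below.

## 3 Proofs

Constants $C$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. We write $\xi\approx\xi'$ if $\|\xi-\xi'\|\le\varepsilon$ w.o.p. for every $\varepsilon>0$.

By a union bound and the Borel–Cantelli lemma, it suffices to prove estimates w.o.p. for $\mu=1$. We write $D=D_1=\operatorname{diag}(d_i)$, and $\langle\cdot\rangle$ for an average over $i$. For a fixed function of $V_{i1}$ with all moments, this average is w.o.p. within $N^{-1/4}$ of its expectation.

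We use two standard facts about i.i.d. centred variables with all moments (see [9], Chapter 5 and Appendix B). An $N\times n$ matrix of such variables, with $n\le N$ and variance $\sigma^2$, has norm at most $3\sigma\sqrt N$ w.o.p. A bilinear form in i.i.d. pairs of them, with a fixed matrix $A$, is w.o.p. within $N^\varepsilon\|A\|_F$ of its mean.

### The scalar equation

Let $\zeta_0\ge0$ be the value of $\zeta$ at which $p=\alpha$. It is $a\alpha$ or $0$, according to the choice of weights. Denote
$$\chi=\frac d{\lambda-\zeta d},\qquad\omega=\zeta+\frac1{\mathbb E\chi},\qquad\kappa=\mathbb E\Big|\frac\chi{\mathbb E\chi}-1\Big|^2,$$
$$h=\frac p{1-p},\qquad c=\frac{\lambda-ad}{\lambda-\gamma d},\qquad\sigma^2=\frac{|\lambda-ad|^2+s^2d^2}{|\lambda-\gamma d|^2},\qquad\theta=\frac{ch}{1+ch}.$$
Eq. 3 excludes $p=0$ and $p=1$. Since
$$1+ch=\frac{\lambda-\zeta d}{(1-p)(\lambda-\gamma d)},\tag7$$
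Eqs. 3–4 read
$$\mathbb E\theta=\alpha,\qquad \mathbb E\frac{\sigma^2|h|^2}{|1+ch|^2}<\alpha.\tag8$$
Using $\theta=p(1-(a-\zeta)\chi)$, they also read
$$p-\alpha=p(a-\zeta)\mathbb E\chi,\qquad|p-\alpha|^2\kappa+s^2|p|^2\,\mathbb E|\chi|^2<\alpha(1-\alpha).\tag9$$

We need a monotonicity property of $\kappa$, which depends only on $\xi=\zeta/\lambda$:
$$\kappa(\xi)\le\kappa(\xi_1)\qquad\text{if }|\xi|\le\xi_1<1/d_+.\tag{10}$$
Suppose first that $1/d$ is bounded, and let $f=\chi/\mathbb E\chi$. Let $A\ge1/d_+$ be the compression of multiplication by $1/d$ to mean-zero functions. As $(1/d-\xi)f$ is constant, $(A-\xi)(f-1)=\mathbb E[1/d]-1/d$. By the spectral theorem, $\kappa(\xi)$ is the integral of $|t-\xi|^{-2}$ against a positive measure on $[1/d_+,\infty)$, which gives Eq. 10. The general case follows by replacing $d$ with $\max\{d,\varepsilon\}$ and letting $\varepsilon\to0$.

**Lemma 1.** *Each $\lambda$ has at most one admissible $\zeta$. The regular values form an interval $(\lambda_B,\infty)$ with $0<\lambda_B<\infty$. On $\operatorname{Re}\lambda>\lambda_B$, the function $\zeta(\lambda)$ exists, is analytic, and tends to $\zeta_0$ at infinity. For $\operatorname{Re}\lambda\ge\lambda_1>\lambda_B$,*
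$$|\zeta(\lambda)|\le\zeta(\lambda_1),\qquad\operatorname{Re}\omega(\lambda)\ge\omega(\lambda_1)>a,\qquad\operatorname{Im}\lambda\operatorname{Im}\zeta(\lambda)\le0.\tag{11}$$
*As $\lambda\downarrow\lambda_B$, $\zeta(\lambda)$ increases to some $\zeta_B\in(\zeta_0,a)$. The pair $(\lambda_B,\zeta_B)$ satisfies Eq. 3 and the non-strict form of Eq. 4.*

*Proof.* Eq. 8 implies $\mathbb E|\theta|^2<\alpha$. For two admissible values, $\theta-\theta'=(1-h'/h)\,\theta(1-\theta')$. If $h\ne h'$, this gives $\mathbb E\theta\theta'=\alpha$, contradicting the Cauchy–Schwarz inequality. Hence $\zeta$ is unique, and it is real when $\lambda$ is real.

Since $h\,\partial_h\mathbb E\theta=\alpha-\mathbb E\theta^2\ne0$, admissible solutions continue analytically to nearby $\lambda$. The same argument at $1/\lambda=0$, $p=\alpha$, together with Eq. 9, shows that large real $\lambda$ are regular.

Let $\lambda_1$ be regular, and mark its quantities with the subscript $1$. Eq. 9 gives $p_1>\alpha$. Eq. 3 reads $p(\omega-a)\mathbb E\chi=\alpha$, so $\omega_1>a$. Solving it for $p$ in terms of $\omega$,
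$$p-\alpha=\frac{\alpha(1-\alpha)(a-\gamma)}{\omega-a+\alpha(a-\gamma)}.\tag{12}$$
Take $\operatorname{Re}\lambda\ge\lambda_1$ and, by conjugation, $\operatorname{Im}\lambda\ge0$. Let $p$ range over the half-disc $|p-\alpha|\le p_1-\alpha$, $\operatorname{Im}p\le0$. As $\zeta_0\ge0$, we have there $|\zeta|\le\zeta_1$, $|\chi|\le\chi_1$ and $\operatorname{Re}\chi>0$.

With $f=\chi/\mathbb E\chi$, the identity $\bar\chi=|\chi|^2(\lambda/d-\zeta)$ gives $\omega=\lambda\,\mathbb E[|f|^2/d]-\zeta\kappa$. Therefore $\operatorname{Im}\omega\ge0$, and
$$\operatorname{Re}\omega\ \ge\ \lambda_1\mathbb E\frac{|f|^2}d-\zeta_1\kappa\ =\ \zeta_1+\mathbb E\frac{|f|^2}{\chi_1}\ \ge\ \zeta_1+\frac1{\mathbb E\chi_1}\ =\ \omega_1,$$
by Cauchy–Schwarz and $\mathbb Ef=1$. So Eq. 12 defines a continuous self-map of the half-disc, which has a fixed point by Brouwer's theorem. By Eq. 10, each term of the inequality in Eq. 9 is at most its value at $\lambda_1$, so the fixed point is admissible. This proves Eq. 11. Eq. 12 also shows that real $\lambda>\lambda_1$ are regular.

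As $\lambda\downarrow\lambda_B$, both $\zeta$ and $\chi$ increase, and $\lambda_B\ge\zeta_Bd_+>0$. Eq. 9 bounds $\mathbb E\chi^2$, so we may pass to the limit by monotone convergence. The equality in Eq. 9 excludes $\zeta_B=a$. As $\zeta$ is bounded, it also gives $p\to\alpha$ at infinity. ∎

### The spectrum beyond the edge

Let $n=P-1$. Let $X,Y\in\mathbb R^{N\times n}$ contain the variables $x,y$ of patterns $2,\dots,P$, divided by $\sqrt N$. Following the idea of [2], we reduce the eigenvalue problem to the singularity of a paired product. Set
$$U=(\lambda-\gamma D)^{-1}(\lambda Y-DX),\qquad M=Y^TU.$$
Given the first pattern, $N\,\mathbb E[Y_{i\nu}U_{i\nu}]=c_i$ and $N\,\mathbb E|U_{i\nu}|^2=\sigma_i^2$, the values of $c$ and $\sigma^2$ at $d=d_i$. With $G_1=\operatorname{diag}(1/(1+c_ih))$, define
$$L=\begin{pmatrix}1&0&U\\0&1&-X\\-Y^T&0&0\end{pmatrix},\qquad G=\begin{pmatrix}G_1&0&0\\ahG_1&1&0\\0&0&h/\alpha\end{pmatrix}.$$
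The last diagonal block of $L^{-1}$ is $M^{-1}$.

We use the following consequence of [10, Theorems 2.1 and 2.8] and of the spectrum and resolvent universality theorems in [11, Section 2.2]. Let $H=H_0+\sum_jZ_j$ be self-adjoint of size $O(N)$, with $H_0$ deterministic and the $Z_j$ independent and centred. Assume that $\|Z_j\|\le CN^{-1/2}$, that $\|\mathbb E(H-H_0)^2\|\le C$, and that the covariance matrix of the entries has norm at most $C/N$. Let $H_{\rm free}$ be the semicircular model with the same mean and covariance, and let $\mathsf E$ be its entrywise expectation. Then for each $\varepsilon>0$,
$$\operatorname{sp}H\subset\operatorname{sp}H_{\rm free}+[-\varepsilon,\varepsilon]\ \text{ w.o.p.},\qquad\|\mathbb E(H-i\varepsilon)^{-1}-\mathsf E(H_{\rm free}-i\varepsilon)^{-1}\|\to0.\tag{13}$$

**Lemma 2.** *Let $\zeta$ be admissible for $\lambda$. Then $\|L^{-1}\|\le C$ w.o.p. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for any set of at most $e^{\varepsilon'N}$ unit vectors depending only on the first pattern, w.o.p.*
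$$|\phi^*(L^{-1}-G)\psi|\le\varepsilon\qquad\text{for all }\phi,\psi\text{ in the set.}$$
*The same holds with $D$ replaced by $0$, $\lambda=1$ and $\zeta=\zeta_0$.*

*Proof.* Condition on a first pattern whose relevant averages are within $N^{-1/4}$ of their expectations. Write $L=L_0+\mathcal X$ with $\mathcal X$ centred. Direct multiplication and Eq. 8 give
$$L_0=G^{-1}+\mathbb E[\mathcal XG\mathcal X]+o(1).$$
The semicircular model is $L_{\rm free}=L_0+\mathcal A^++\mathcal A^-$. Here $\mathcal A^+=\sum_jA_j\otimes\ell_j$ and $\mathcal A^-=\sum_jA_j\otimes\ell_j^*$, the $A_j$ represent the covariance of $\mathcal X$, and the $\ell_j$ are creation operators on the full Fock space. As in Lehner's method [12], the relations $\ell_j^*\ell_l=\delta_{jl}$ give a factorisation
$$L_{\rm free}=(1+\mathcal A^-G)\,G^{-1}\,(1+G\mathcal A^+)+o(1).$$
They also give $\|(G\mathcal A^+)^j\|^2=\|\mathbb E\,\Pi^*\Pi\|$ for $\Pi=G\mathcal X_1\cdots G\mathcal X_j$, where the $\mathcal X_l$ are independent copies of $\mathcal X$. Likewise $\|(\mathcal A^-G)^j\|^2=\|\mathbb E\,\Pi'\Pi'^*\|$ for $\Pi'=\mathcal X_1G\cdots\mathcal X_jG$.

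In the splitting $\mathbb C^{2N}\oplus\mathbb C^n$, $G$ is block diagonal and $\mathcal X$ is off-diagonal. Apart from boundedly many end factors, each non-zero block of $\Pi$ or $\Pi'$ is therefore a product of independent copies of $Z=-(h/\alpha)\tilde Y^TG_1U$, where $\tilde Y$ is an independent copy of $Y$. We have
$$\mathbb EZ^*Z=\mathbb EZZ^*=\Big(\frac1\alpha\,\mathbb E\frac{\sigma^2|h|^2}{|1+ch|^2}+o(1)\Big)\cdot1,$$
and the constant is below one by Eq. 8. Both Neumann series converge, so $\|L_{\rm free}^{-1}\|\le C$. Since each $\ell_j^*$ annihilates the vacuum, $\mathsf EL_{\rm free}^{-1}=G+o(1)$.

To transfer this to $L$, write $(x,y)$ as a function of one standard Gaussian variable. Approximate it within $\varepsilon$ in $L^2$ by a bounded Lipschitz function of that variable. As $s>0$, a small affine correction makes the mean and covariance agree exactly. The resulting matrix $L'$ has the same semicircular model, and $\|L-L'\|\le C\varepsilon$ w.o.p.

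Eq. 13 applies to $H=\left(\begin{smallmatrix}0&L'\\L'^*&0\end{smallmatrix}\right)$. Its first part bounds $\|L'^{-1}\|$, and hence $\|L^{-1}\|$, by a constant independent of small $\varepsilon$. Consequently $L^{-1}$ is w.o.p. within $C\varepsilon$ of the lower left block of $(H-i\varepsilon)^{-1}$. By the second part, the expectation of this block is within $C\varepsilon+o(1)$ of $G$.

For fixed unit vectors, a bilinear form of this block is a $C_\varepsilon N^{-1/2}$-Lipschitz function of the Gaussian variables. It deviates from its mean by $\varepsilon$ with probability at most $4e^{-N/C_\varepsilon}$. A union bound finishes the proof. When $D=0$ we have $c=\sigma=1$ and $p=\alpha$, so Eq. 8 holds and the proof is unchanged. ∎

*Proof of Theorem 1(a).* We restore the means and the first pattern by bordering $L$, and locate the outliers through a determinant of fixed size, as in [13]. Let $\mathbf x,\mathbf y\in\mathbb R^N$ hold the variables $x,y$ of the first pattern, and put
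$$Y_0=\frac{(\mathbf 1,\mathbf y)}{\sqrt N},\qquad X_0=\frac{(k\mathbf 1,\mathbf x)}{\sqrt N},\qquad U_0=(\lambda-\gamma D)^{-1}(\lambda Y_0-DX_0),$$
$$e=\frac{\mathbf 1}{\sqrt n}\in\mathbb R^n,\qquad e_0=\frac1{\sqrt n}\Big(\frac{\sqrt{\operatorname{Var}r}}{\mathbb Er},\,-1\Big)^T.$$
Almost surely $R$ has full column rank. Each vector of its column space is then uniquely $Yq+Y_0t$, with $q\in\mathbb C^n$, $t\in\mathbb C^2$ and $e^Tq=e_0^Tt$. The matrix $W_\gamma$ maps this vector to $Xq+X_0t$.

Decompose $z=z_\perp+Yq+Y_0t$, with $z_\perp$ orthogonal to the column space. The equation $(\lambda-DW_\gamma)z=f$ becomes
$$\begin{aligned}&z_\perp+Uq+U_0t=(\lambda-\gamma D)^{-1}f,\qquad w-Xq-X_0t=0,\\&-Y^Tz_\perp+t'e=0,\qquad-Y_0^Tz_\perp-t'e_0=0,\qquad-e^Tq+e_0^Tt=0,\end{aligned}\tag{14}$$
with auxiliary unknowns $w\in\mathbb C^N$ and $t'\in\mathbb C$. Moreover $W_\gamma z=\gamma z_\perp+w$.

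In the unknowns $(z_\perp,w,q;\,t,t')$, the matrix of this system is
$$\hat L=\begin{pmatrix}L&B\\B'&O(N^{-1/2})\end{pmatrix},\qquad B=\begin{pmatrix}U_0&0\\-X_0&0\\0&e\end{pmatrix},\qquad B'=-\begin{pmatrix}Y_0^T&0&0\\0&0&e^T\end{pmatrix}.$$
The last four equations do not involve $\lambda$, and their solutions are in bijection with $z\in\mathbb C^N$. Hence $\det(\lambda-\gamma D)\det\hat L$ equals $\det(\lambda-DW_\gamma)$, up to a non-zero factor independent of $\lambda$.

By Lemma 2 and Eq. 7, the $3\times3$ Schur complement $S$ of $L$ in $\hat L$ satisfies
$$S\approx-B'GB=\operatorname{diag}\big(Y_0^TG_1U_0,\ h/\alpha\big),\qquad\det S\approx\frac{p(1-p)}\alpha F(\lambda).\tag{15}$$
On compact subsets of $\operatorname{Re}\lambda>\lambda_B$, the matrices $L$ and $B$ are w.o.p. Lipschitz in $\lambda$ with a bounded constant. A finite covering therefore makes Lemma 2 and Eq. 15 uniform on such sets.

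For $D=0$ and $\lambda=1$ the same calculation has $F=1$. Then $\|\hat L^{-1}\|\le C$, and so $\|W_\gamma\|\le C$ w.o.p. All eigenvalues thus lie in a fixed disc. Since $F\to1$ at infinity, Rouché's theorem applied to Eq. 15 proves the claim. ∎

The same system controls the transfer function $T(\lambda)=W(\lambda-DW)^{-1}$. For recall we need this control on all small sets of neurons at once.

**Lemma 3.** *For either choice of weights, $W\approx W_\gamma$. Suppose that $\lambda_B<1$ and $F$ has no zero in $\operatorname{Re}\lambda\ge1$. Then w.o.p. $\|(\lambda-WD)^{-1}\|\le C/|\lambda|$ on this half-plane. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, w.o.p.,*
$$\Big\|\big(T(\lambda)-\zeta(\lambda)\,(\lambda-\zeta(\lambda)D)^{-1}\big)_{II}\Big\|\le\varepsilon\quad\text{for all }\operatorname{Re}\lambda\ge1\text{ and all }|I|\le\varepsilon'N.\tag{16}$$

*Proof.* Consider $W_\gamma$ first. For large $|\lambda|$ both claims follow from $\|W_\gamma\|\le C$, so we may restrict $\lambda$ to a compact set. There $\|S^{-1}\|\le C$, and the upper left block of $\hat L^{-1}$ is $L^{-1}+L^{-1}BS^{-1}B'L^{-1}$. This bounds $T$, and also $(\lambda-W_\gamma D)^{-1}=(1+TD)/\lambda$.

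The union of the $1/4$-nets of all coordinate spheres of dimension $\varepsilon'N$ has size at most $\exp(C\varepsilon'\log(1/\varepsilon')N)$. Apply Lemma 2 to these vectors and to the normalised columns of $B$. Since the empirical fourth moments of $\mathbf x,\mathbf y$ are bounded, the rows $I$ of the first two blocks of $GB$ have norm at most $C\varepsilon'^{1/4}$.

On $I\times I$ we may therefore replace $\hat L^{-1}$ by $G$, with an arbitrarily small error when $\varepsilon'$ is small. By Eqs. 14 and 7, this replaces $T$ by
$$(\gamma+ah)G_1(\lambda-\gamma D)^{-1}=\zeta\,(\lambda-\zeta D)^{-1}.$$

The same argument with $D=0$ gives $\max_i|(W_\gamma)_{ii}-\zeta_0|\approx0$ for both values of $\gamma$. Hence $(VR^\dagger)_{ii}\approx a\alpha$ and $(1-RR^\dagger)_{ii}\approx1-\alpha$, uniformly in $i$. By Lagrange multipliers, the zero-diagonal weights are $VR^\dagger+\Lambda(1-RR^\dagger)$, where $\Lambda$ is diagonal and
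$$\Lambda_{ii}=-\frac{(VR^\dagger)_{ii}}{(1-RR^\dagger)_{ii}}\approx-\frac{a\alpha}{1-\alpha}.$$
So $W\approx W_\gamma$, and the resolvent identity transfers both estimates to $W$. ∎

### The spectrum at the edge

To show that there are eigenvalues near $\lambda_B$, we bound the characteristic polynomial from below by Girko's Hermitisation (see [14]). Here $\lambda>0$ is real, so $1/C\le\sigma_i\le C$. The matrix determinant lemma gives
$$\det(\lambda-DW_\gamma)=\frac{\det(\lambda-\gamma D)\,\det\tilde M}{\det R^TR},\qquad\tilde M=\sum_{i=1}^N\mathbf r_i\mathbf u_i^T,\tag{17}$$
where $\mathbf r_i$ and $\mathbf u_i$ are the rows of $R$ and of $(\lambda-\gamma D)^{-1}(\lambda R-DV)$.

**Lemma 4.** *For fixed $\lambda>0$, $\|\tilde M^{-1}\|\le e^{2\log^2N}$ w.o.p.*

*Proof.* Fix $i$ and put $\tilde M_i=\tilde M-\mathbf r_i\mathbf u_i^T$. This matrix is independent of row $i$ and has norm at most $N^C$ w.o.p.

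*Step 1: sparse vectors.* We claim that w.o.p., for every set $J\ni1$ with $|J|\le\sqrt N$ and every real unit vector $\phi$ supported on $J$,
$$|(\tilde M_i\phi)_{J^c}|\ge N^{-2},\qquad|(\tilde M_i^T\phi)_{J^c}|\ge N^{-2}.\tag{18}$$
Fix $J$ and $\phi$. The variables $\mathbf u_j\cdot\phi$ are i.i.d., and each has modulus at least $1/(CN)$ with probability at least $1/C$. If $\phi$ has norm at least $1/N$ outside its first coordinate, this follows from the Paley–Zygmund inequality, conditionally on $V_{j1}$. Otherwise the first coordinate dominates, and we use that $\lambda g(v)-vg'(v)$ is not identically zero. Indeed, that identity and $g'(0)>0$ would force $\lambda=1$ and $g$ linear.

So, with probability $1-e^{-N/C}$, some $j\ne i$ has $|\mathbf u_j\cdot\phi|\ge1/(CN)$. Given the patterns in $J$, the coordinates $(\tilde M_i\phi)_\nu=\sum_{j\ne i}R_{j\nu}(\mathbf u_j\cdot\phi)$, $\nu\notin J$, are independent. By Paley–Zygmund again, one of them has modulus at least $1/(CN)$ with probability $1-e^{-N/C}$. The transpose is treated by exchanging $\mathbf r$ and $\mathbf u$. An $N^{-C}$-net for all $(J,\phi)$ has size $e^{O(\sqrt N\log N)}$, which proves Eq. 18.

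*Step 2: many large entries.* By Fubini's theorem, choose $0<\tau<e^{-N}$ such that $\tilde M+\tau$ and all $\tilde M_i+\tau$ are almost surely invertible. Put $A=(\tilde M_i+\tau)^{-1}$.

If $\psi$ is column $\nu$ of $A$ and $J\ni1,\nu$, then $((\tilde M_i+\tau)\psi)_{J^c}=0$. Eq. 18 gives $|\psi_J|\le N^C|\psi_{J^c}|$. Filling $J$ with the largest remaining coordinates, we see that $\psi$ has at least $\sqrt N-3$ entries outside $\{1,\nu\}$ of modulus at least $N^{-C}|\psi|$. The same holds for rows.

Start from the largest column and use the rows through its large entries. A greedy selection gives $\lfloor\sqrt N/3\rfloor$ disjoint pairs $\{\nu,\nu'\}\subset\{2,\dots,P\}$ with $|A_{\nu\nu'}|\ge N^{-C}\|A\|$.

*Step 3: anti-concentration.* Choose $d_0>0$ with $\mathbb P(d\ge d_0)>\alpha$, and suppose $d_i\ge d_0$. Inside a compact interval on which $g''\ne0$, choose a set $\Omega$ of positive probability on which the density of $v$ is bounded. W.o.p. one of our pairs has $V_{i\nu},V_{i\nu'}\in\Omega$.

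Condition on which entries of row $i$ lie in $\Omega$, and on all entries except those of the first such pair. Then $Q=1+\mathbf u_i^TA\mathbf r_i$ is a function of two independent variables with bounded densities. Following [15], two applications of Cauchy–Schwarz give
$$\mathbb P(|Q|\le t)^4\le\mathbb P(|\Delta\Delta'Q|\le4t),$$
where $\Delta$ and $\Delta'$ take differences between independent copies of the two variables. Writing $\rho=\Delta v/\Delta g$ and $\rho'=\Delta'v/\Delta'g$,
$$\Delta\Delta'Q=\frac{\Delta g\,\Delta'g}{\lambda-\gamma d_i}\big[A_{\nu\nu'}(\lambda-d_i\rho)+A_{\nu'\nu}(\lambda-d_i\rho')\big].$$
The derivative of $\Delta g/\Delta v$ in one endpoint is a value of $g''/2$, so $\rho$ has a bounded density. Thus $\Delta g$, $\Delta'g$, and the bracket divided by $A_{\nu\nu'}$ each have a bounded density. It follows that $\mathbb P(|Q|\le t|A_{\nu\nu'}|)\le Ct^{1/12}$.

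Take $t=e^{-\log^2N}$. By the Sherman–Morrison formula, w.o.p. every $i$ with $d_i\ge d_0$ has
$$|(\tilde M+\tau)^{-1}\mathbf r_i|=|A\mathbf r_i|/|Q|\le N^Ce^{\log^2N}.$$

*Step 4: these rows span.* It remains to show that the matrix $R'$ formed by these rows has least singular value at least $N^{-C}$. W.o.p. it has at least $P+N/C$ rows. Given their indices, its entries are independent, and each has one of two fixed non-atomic laws.

Fix a column. By choosing a maximal minor, write the span of the other columns as a graph over fewer than $P$ coordinates, with coefficients bounded by one. If the fixed column is within $N^{-2}$ of this span, each of its remaining coordinates is within $1/N$ of a value determined by the chosen ones. This has probability at most $2^{-N/C}$. So w.o.p. all these distances exceed $N^{-2}$, and the least singular value of $R'$ is at least $N^{-3}$.

Combining Steps 3 and 4 bounds $\|(\tilde M+\tau)^{-1}\|$ by $N^Ce^{\log^2N}$. The lemma follows because $\tau<e^{-N}$. ∎

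For $z\in\mathbb C\setminus\{0\}$ and $\eta>0$, define
$$\Delta_i(z)=(1+c_i\operatorname{Re}z)^2+\sigma_i^2(\operatorname{Im}z)^2,\qquad\Phi(z)=\langle\log\Delta(z)\rangle-\alpha\log|z|^2,$$
$$z_\eta=\tfrac1N\operatorname{tr}\big[(M^T+i\eta)(MM^T+\eta^2)^{-1}\big].$$

**Lemma 5.** *There is $\delta>0$ such that, for fixed $\lambda>0$ and $\eta=N^{-\delta}$, w.o.p.*
$$\frac2N\log\Big|\det\frac{\tilde M}{N\operatorname{Var}r}\Big|=\Phi(z_\eta)+2\alpha(\log\alpha-1)+o(1),\qquad\Phi(z_\eta)\ge\max_{|z|=|z_\eta|}\Phi(z)-o(1).$$

*Proof.* Let $\eta\in[N^{-\delta},N^\delta]$, and write $z_\eta=z=z_1+iz_2$. As $\|M\|\le C$, we have $z_2\ge N^{-\delta}/C$, and hence $\Delta_i(z)\ge N^{-2\delta}/C$. Let $y_i,u_i$ be the rows of $Y,U$, as column vectors. Put
$$\mathcal K=\begin{pmatrix}M&-\eta\\\eta&M^T\end{pmatrix}=\mathcal K_0+\sum_iA_iB_i^T,\qquad A_i=\begin{pmatrix}y_i&0\\0&u_i\end{pmatrix},\quad B_i=\begin{pmatrix}u_i&0\\0&y_i\end{pmatrix},$$
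and let $\mathcal K_i$ omit the $i$-th term. Both $\mathcal K$ and $\mathcal K_i$ have inverses of norm at most $1/\eta$.

The block traces of $\mathcal K^{-1}$, divided by $N$, form the matrix $\left(\begin{smallmatrix}z_1&z_2\\-z_2&z_1\end{smallmatrix}\right)$. Those of $\mathcal K_i^{-1}$ differ by $O(1/(N\eta))$. Concentration of bilinear forms therefore gives
$$B_i^T\mathcal K_i^{-1}A_i=\begin{pmatrix}c_iz_1&\sigma_i^2z_2\\-z_2&c_iz_1\end{pmatrix}+O(N^{-1/2+2\delta}).$$
Take block traces in the identity
$$1=\mathcal K^{-1}\mathcal K_0+\sum_i\mathcal K_i^{-1}A_i\,(1+B_i^T\mathcal K_i^{-1}A_i)^{-1}B_i^T,$$
and apply the same concentration to the remaining bilinear forms. We obtain
$$\alpha=z\left(-i\eta+\Big\langle\frac{c(1+cz_1)-i\sigma^2z_2}{\Delta(z)}\Big\rangle\right)+O(N^{-1/2+C_0\delta}),\tag{19}$$
with $C_0$ an absolute constant. A polynomial grid makes this uniform in $\eta$.

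The real part of Eq. 19 gives
$$1-\alpha-o(1)\le\Big\langle\frac{1+cz_1}{\Delta(z)}\Big\rangle\le\Big\langle\frac1{2\sigma z_2}\Big\rangle .$$
Thus $z_2\le C$, and $M$ has at most $2N\eta z_2\le CN\eta$ singular values below $\eta$.

Set $\Phi_\eta(z)=\Phi(z)+2\eta\operatorname{Im}z$. For small $\delta$, Eq. 19 says that $\nabla\Phi_\eta(z_\eta)=O(N^{-1/3})$. We also have $|\partial_\eta z_\eta|\le C\eta^{-2}$ and $\partial_\eta\frac1N\log\det(MM^T+\eta^2)=2z_2$. Integrating down from $\eta=N^\delta$, where $z_\eta=i\alpha/\eta+O(\eta^{-2})$, gives
$$\tfrac1N\log\det(MM^T+\eta^2)=\Phi_\eta(z_\eta)+2\alpha(\log\alpha-1)+o(1).$$

Now take $\eta=N^{-\delta}$. The matrix $\tilde M/(N\operatorname{Var}r)$ has polynomial norm and differs from $0\oplus M$ by a matrix of bounded rank. By interlacing, it obeys the same formula and the same singular value count. We remove the regularisation as follows. Singular values above $\sqrt\eta$ cost at most $\eta$ in total after division by $N$. The other $O(N\sqrt\eta)$ singular values cost $O(\sqrt\eta\log^2N)$ by Lemma 4. This proves the first claim.

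On the upper half of the circle $|z|=\rho$,
$$\Delta_i=1+2c_iz_1+\sigma_i^2\rho^2-(\sigma_i^2-c_i^2)z_1^2,$$
so $\Phi_\eta$ is a concave function of $z_1$. For $\rho=|z_\eta|\le CN^\delta$, its derivative at $z_\eta$ is $O(N^{-1/3+2\delta})$. Hence $z_\eta$ maximises it up to $o(1)$. Since $\Phi_\eta\ge\Phi$ there, $\Phi(\bar z)=\Phi(z)$, and $\eta z_2\to0$, the second claim follows. ∎

*Proof of Theorem 1(b).* For a real solution $\zeta\in(0,a)$ of Eq. 3 with $\zeta d_+<\lambda$, define
$$\mathcal U(\lambda)=\mathbb E\log(\lambda-\zeta d)-\alpha\log\frac p\alpha-(1-\alpha)\log\frac{1-p}{1-\alpha}.$$
For $\lambda>\lambda_B$, Lemma 2 gives $z_\eta\approx\frac1N\operatorname{tr}M^{-1}\approx h$. By Eqs. 7 and 17 and Lemma 5,
$$\tfrac1N\log|\det(\lambda-DW_\gamma)|\approx\mathcal U(\lambda)+C_N,\tag{20}$$
where $C_N$ does not depend on $\lambda$. As $\lambda\to\infty$, both the left side and $\mathcal U$ are $\log\lambda+O(1/\lambda)$. Hence $C_N\approx0$.

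Let $\pi$ be a weak limit of the empirical spectral measures, along any subsequence and any choice of patterns. Denote $\mathcal U_\pi(\lambda)=\int\log|\lambda-z|\,\pi(dz)$. Almost surely, every such $\pi$ is supported in a fixed disc, gives no mass to $\operatorname{Re}z>\lambda_B$, and has $\mathcal U_\pi=\mathcal U$ for large real $\lambda$.

Suppose $\pi$ gives no mass to some disc about $\lambda_B$. Then $\mathcal U_\pi$ is a real-analytic continuation of $\mathcal U$ across $\lambda_B$. We exclude this in two cases.

*Case $\zeta_Bd_+<\lambda_B$.* As $s>0$, Lemma 1 gives $\mathbb E\theta^2<\alpha$ at $\lambda_B$. So $\zeta$ and $\mathcal U$ continue analytically across $\lambda_B$ by Eq. 3. The left side of Eq. 4 is analytic, below $\alpha$ to the right of $\lambda_B$, and at least $\alpha$ to the left. For $\lambda$ slightly below $\lambda_B$ we therefore have
$$\mathbb E\theta^2<\alpha<\mathbb E\frac{\sigma^2h^2}{(1+ch)^2}.\tag{21}$$
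We claim that for such $\lambda$ there is $\beta>0$ such that, w.o.p.,
$$\max_{|z|=\rho}\Phi(z)\ge\Phi(h)+\beta\qquad\text{for every }\rho>0.\tag{22}$$
Near $z=h$, the averages defining $\Phi$ and its derivatives converge uniformly to expectations. Along the circle $|z|=h$, the derivative of $\Phi$ in $\operatorname{Re}z$ at $z=h$ tends to
$$\frac2h\Big(\alpha-\mathbb E\frac{\sigma^2h^2}{(1+ch)^2}\Big)<0.$$
Rotating $z$ by a small fixed angle proves Eq. 22 for $\rho$ in a small fixed interval about $h$.

For the other radii we use $\Phi\ge\Psi$, where $\Psi(z)=\langle\log|1+cz|^2\rangle-\alpha\log|z|^2$. This function is subharmonic away from zero, so $\max_{|z|=\rho}\Psi$ is convex in $\log\rho$. On each circle $\Psi$ is concave in $\operatorname{Re}z$. Its derivative in $\operatorname{Re}z$ at $z=\rho$ is positive for $\rho$ near $h$, since it tends to $2(\alpha-\mathbb E\theta^2)/h$ at $\rho=h$. For such $\rho$ the maximum is thus $\Psi(\rho)$.

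At $\rho=h$, the first two derivatives of $\Psi(\rho)$ in $\log\rho$ tend to $0$ and $2(\alpha-\mathbb E\theta^2)>0$. After shrinking our interval, $\Psi$ therefore exceeds $\Psi(h)=\Phi(h)$ by a fixed amount at both endpoints. Convexity extends this to all $\rho$ outside the interval, which proves Eq. 22.

By Lemma 5, the left side of Eq. 20 is now at least $\mathcal U(\lambda)+\beta/2-o(1)$. The map $\pi\mapsto\mathcal U_\pi(\lambda)$ is upper semicontinuous, so
$$\mathcal U_\pi(\lambda)\ge\mathcal U(\lambda)+\beta(\lambda)/2\tag{23}$$
for all rational $\lambda$ slightly below $\lambda_B$. This contradicts the uniqueness of analytic continuation.

*Case $\zeta_Bd_+=\lambda_B$.* Eq. 3 says that the expression defining $\mathcal U$ is stationary in $\zeta$. With $\xi=\zeta/\lambda$ and $\lambda>\lambda_B$, it follows that
$$\lambda\,\mathcal U'(\lambda)-1=\sum_{j\ge1}\xi^j\,\mathbb Ed^j=\zeta\Big(\frac{1-\alpha}{a-\zeta}-\frac\alpha{\zeta-\gamma}\Big).$$
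The right side has a positive derivative in $\zeta$ on $(\zeta_0,a)$. Hence $\zeta(\lambda)$ would also continue analytically across $\lambda_B$. Since $\zeta$ is positive and non-increasing, $\xi'(\lambda_B)<0$. The power series would then continue analytically across $\xi=1/d_+$. This is its radius of convergence and its coefficients are positive, contradicting Pringsheim's theorem.

We have used only the three listed properties of $\pi$ and, in the first case, Eq. 23. These define a deterministic compact set of probability measures. The mass of the open disc $|z-\lambda_B|<\varepsilon$ is positive and lower semicontinuous on this set, so it has a positive minimum. This proves the claim. ∎

### The critical load and recall

*Proof of Theorem 2.* Set $\lambda=1$ and $0<\zeta<1/d_+\le a$. Eq. 3 is $\alpha=pm_1$. For the pseudo-inverse weights, $p=\zeta/a=\hat p$. For the zero-diagonal weights, $p=\alpha+(1-\alpha)\zeta/a$, and eliminating $\alpha$ again gives $p=\hat p$. The denominator of $\hat p$ is then $\zeta+(a-\zeta)^2\mathbb E\chi>0$. Therefore $\zeta$ is admissible for $\lambda=1$ at load $\alpha$ iff $\zeta\in\mathcal Z$ and $\alpha=\hat p\,m_1$.

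Put $b=a-\zeta$ and $w=\omega-a$, as functions of $\zeta$. Then $w'=-\kappa$, $b+w=1/\mathbb E\chi$, and
$$m_1=w\,\mathbb E\chi,\qquad m_2=(\mathbb E\chi)^2\big(w^2+b^2\kappa+s^2(1+\kappa)\big).$$
Substitution shows that $\zeta\in\mathcal Z$ iff
$$\Gamma(\zeta):=\zeta b\kappa-aw-\iota w^2+\frac{s^2\zeta(1+\kappa)}b<0,$$
where $\iota=1$ for the pseudo-inverse weights and $\iota=0$ for the zero-diagonal weights.

By Eq. 10, $\kappa'\ge0$. The last term of $\Gamma$ is thus strictly increasing, and the first three have derivative $\zeta b\kappa'+2\kappa(b+\iota w)\ge0$. Moreover $\Gamma(0)<0$ iff $w(0)=1/\mathbb Ed-a>0$. This gives the stated form of $\mathcal Z$.

On $\mathcal Z$ we have $0<w\le w(0)$, so
$$0<\hat p\,m_1<\frac{m_1^2}{m_2}\le\frac{w(0)^2}{w(0)^2+s^2}<1 .$$
The continuous function $\hat p\,m_1$ tends to $0$ at $0$, and it is injective on $\mathcal Z$ by the uniqueness in Lemma 1. It therefore increases onto $(0,\alpha_B)$. Hence $1$ is regular iff $\alpha<\alpha_B$.

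Finally, suppose $\lambda_B=1$. Lemma 1 and monotone convergence give $\Gamma(\zeta_B-)\le0$ and $\alpha=(\hat p\,m_1)(\zeta_B-)$. Then $(0,\zeta_B)\subset\mathcal Z$, so $\alpha\le\alpha_B$. Consequently $\alpha>\alpha_B$ implies $\lambda_B>1$. ∎

Most neurons of a nearby trajectory stay in the linear regime. We control the others by a small-gain argument [16]. By Eq. 16, the feedback that any small set of neurons receives from itself is nearly diagonal, and by Eq. 11 its loop gain is at most $\zeta(1)d_+<1$.

*Proof of Theorem 3(a).* We work on the event of Lemma 3, with $\|W\|\le C$. We choose a small $\varepsilon$, then a time $t_0$, then $K$. Let $\mathbf z=\mathbf v-\mathbf v^1$, and write
$$\dot{\mathbf z}=(-1+WD)\mathbf z+W\mathbf f,\qquad\mathbf f=g(\mathbf v^1+\mathbf z)-g(\mathbf v^1)-D\mathbf z.$$
We have $\sup_{t\le t_0}|z_i(t)|\le|z_i(0)|+\int_0^{t_0}|\dot z_i|$. By Grönwall's inequality, the vector of these suprema has norm at most $C(t_0)|\mathbf z(0)|$.

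Let $I$ be the set of $i$ for which the supremum exceeds $\varepsilon/\|g''\|_\infty$. If $|\mathbf z(0)|\le\sqrt N/K$ with $K$ large, then $|I|\le\varepsilon'N$. On $[0,t_0]$,
$$|f_i|\le d_+|z_i|\ \text{ and }\ |d_iz_i+f_i|\le d_+|z_i|\ \text{ for all }i,\qquad|f_i|\le\varepsilon|z_i|\ \text{ for }i\notin I.\tag{24}$$
After time $t_0$, set $\mathbf f=0$ and continue $\mathbf z$ by the stable linear equation. Eq. 24 still holds, and $\mathbf z,\mathbf f\in L^2(0,\infty)$. Their Laplace transforms at $\lambda-1$ satisfy
$$\hat{\mathbf z}=(\lambda-WD)^{-1}\mathbf z(0)+T\hat{\mathbf f},\qquad\operatorname{Re}\lambda=1.$$
Write $\|\cdot\|_2$ for the $L^2$ norm in time or, by Plancherel's theorem, in frequency. Lemma 3 and Eq. 24 give
$$\|\mathbf z\|_2\le C|\mathbf z(0)|+C\|\mathbf z_I\|_2+C\varepsilon\|\mathbf z\|_2,\tag{25}$$
$$\hat{\mathbf z}_I=\zeta\,(\lambda-\zeta D_{II})^{-1}\hat{\mathbf f}_I+\mathcal E,\qquad\|\mathcal E\|_2\le C|\mathbf z(0)|+C\varepsilon\|\mathbf z\|_2,$$
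with $C$ independent of $\varepsilon$ and $t_0$. Multiplying the last identity by $1-\zeta D_{II}/\lambda$,
$$\hat{\mathbf z}_I=\frac\zeta\lambda\,(D\hat{\mathbf z}+\hat{\mathbf f})_I+\Big(1-\frac\zeta\lambda D_{II}\Big)\mathcal E.$$
By Eqs. 11 and 24, $\|\mathbf z_I\|_2\le\zeta(1)d_+\|\mathbf z_I\|_2+2\|\mathcal E\|_2$. As $\zeta(1)d_+<1$, this bounds $\|\mathbf z_I\|_2$ by $C\|\mathcal E\|_2$. Substituting in Eq. 25 and fixing $\varepsilon$ small,
$$\|\mathbf z\|_2\le C_1|\mathbf z(0)|,$$
with $C_1$ independent of $t_0$.

Take $t_0=8C_1^2$. At some time in $[t_0/2,t_0]$ we then have $|\mathbf z|\le|\mathbf z(0)|/2$. We restart the argument at that time and iterate, using Grönwall's inequality between restarts. After increasing $K$, this gives the decay in Definition 3. ∎

*Proof of Theorem 3(b) and (c).* Suppose pattern $\mu$ is $K$-recalled. Linearising the flow gives $\|e^{t(-1+WD_\mu)}\|\le Ke^{-t/K}$. Therefore
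$$\|(\lambda-WD_\mu)^{-1}\|\le2K^2\qquad\text{for }\operatorname{Re}\lambda\ge1-\frac1{2K}.$$
Since $\|W-W_\gamma\|\to0$, the matrix $W_\gamma D_\mu$ has no eigenvalue in this half-plane for large $N$.

In case (b), either $\lambda_B\ge1$ by Theorem 2, or $F$ has a zero with real part at least $1$. Theorem 1 then supplies an eigenvalue in the half-plane for every $\mu$, a contradiction. Part (c) follows directly from Theorems 1 and 2 with $\gamma=0$. ∎

*Proof of Corollary 1.* Let $\alpha<\alpha_B$ and $\operatorname{Re}\lambda\ge1$. As functions of $v-v_0$, $d$ is even and $x,y$ are odd. The matrix in Eq. 5 is therefore diagonal. With $t=dx/y$,
$$F=(\omega-k)\,\mathbb E\chi\cdot\Big(1-\mathbb E\Big[y^2\,\frac{t-\zeta d}{\lambda-\zeta d}\Big]\Big).$$
The Lipschitz bound and concavity give $d/d_+\le t\le1$. As $\varphi$ is not linear, $t<1$ with positive probability. By Eq. 11,
$$0\le\operatorname{Re}(t-\zeta d)\le\operatorname{Re}(\lambda-\zeta d),\qquad|\operatorname{Im}(t-\zeta d)|\le|\operatorname{Im}(\lambda-\zeta d)|.$$
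So the ratio has modulus at most one, and strictly less than one where $t<1$. Since $\mathbb Ey^2=1$, the last factor of $F$ does not vanish.

Also $\operatorname{Re}\omega(\lambda)\ge\omega(1)$, and $\omega(\lambda)\to\infty$ along the real axis. Thus $F$ has no zero in the half-plane iff $k<\omega(1)$, that is, iff $\mathbb E[(1-kd)/(1-\zeta d)]>0$ at $\zeta=\zeta(1)$. By the proof of Theorem 2, $\omega$ decreases and $\alpha$ increases with $\zeta\in\mathcal Z$. This gives $\alpha_S$.

If $k\le a$, the condition is automatic because $\omega(1)>a$. If $v$ is Gaussian, integration by parts gives $\operatorname{Cov}(r,v)=\operatorname{Var}(v)\,\mathbb Ed$. Hence $a\,\mathbb Ed=\operatorname{corr}(r,v)^2<1$, and $\alpha_B>0$. ∎
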